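# Bayesian Variable Selection from Marginal Inclusion Probabilities for Multivariate Regression with an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scientists who search many correlated predictors for those associated with a multivariate response usually summarize the posterior by its marginal inclusion probabilities. Guarantees for this practice have required a structured design or a posterior that concentrates on one model. It is shown that, with two or more responses, neither is needed. A model is drawn from a determinantal distribution weighted by the marginal probabilities. For every design and slab variance, with $q$ responses and $s_0$ of $p$ predictors active on average, its expected size is $O\{s_0+s_0\log(ep/s_0)/q\}$. It reproduces the Bayesian model average to within the risk of least squares on the true model. These are Bayes risk bounds, and they extend to an unknown error covariance. Matching lower bounds hold even for rules that see the whole posterior. Every cut of the marginal ranking can fail, and so can the proposed rule when there is only one response. The proof rests on a sharp, dimension-free entropy inequality for Gaussian mixtures, obtained from Yau's solution of the complex Monge–Ampère equation.

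## 1. Introduction

Regressions with several responses and very many predictors are common in genetics, where one panel of markers is tested against related traits. Neighboring markers are often almost collinear, so the data cannot single out one model. The posterior is then spread over a huge number of models, and it is usually reported through one inclusion probability per predictor. It is natural to ask what is lost in this summary.

One line of work gives conditions under which nothing is lost, because the posterior concentrates on the true model. Narisetty and He [1] did so for shrinking and diffusing priors. Multivariate spike and slab models were developed by Brown et al. [2] and Ning et al. [3]. Dai et al. [4] carried the priors of [1] to multivariate regression in their BMVS method, which ranks the predictors by marginal probability and cuts the ranking with a corrected AIC. They presented the use of marginal probabilities as a main advantage, and left the choice of model size and the use for prediction to future work. Their theory assumes eigenvalue and identifiability conditions that exclude strong collinearity.

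A second line of work allows the posterior to remain diffuse. Barbieri and Berger [5] proved that the median probability model is the best single model for prediction in orthogonal and nested problems. Barbieri et al. [6] treated duplicated, equicorrelated and two-variable designs, and found that the best model can depend on joint inclusion probabilities. Ghosh and Ghattas [7] showed how marginal probabilities mislead under collinearity. Prediction bounds for arbitrary designs are known for averages over all models [8, 9], and projection methods seek a sparse approximation of such an average [10, 11]. To our knowledge, no earlier result shows that marginal probabilities determine a small and accurate model for every design.

In this article we prove that they do, as soon as there are two responses. In the simplest case the errors have unit variance, the slab variance is $\tau^2$, and $s_0$ predictors are active on average. Let $\pi_j$ be the marginal inclusion probabilities, and draw a set $R$ with probability proportional to $\det(X_R'X_R)\prod_{j\in R}\tau^2\pi_j$. Then, for every design $X$, every $\tau$ and every $q\ge2$,

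$$
\mathbb E|R|\le 2s_0+\frac{5s_0}{q}\log\frac{ep}{s_0},
\qquad
\mathbb E\|(I-P_R)\bar\mu\|^2\le qs_0 .
$$

Here $\bar\mu$ is the model-averaged fit, $P_R$ projects onto the selected columns, and expectations include the prior. Theorem 1 gives the general result and Theorem 2 the lower bounds.

The main new tool is Lemma 1. In a special case, $y_1,y_2$ are independent $N(0,K)$ vectors given a random matrix $K$, and the lemma reads

$$
\mathbb E\log\frac{\det\mathbb E[K\mid y_1,y_2]}{\det K}\le\mathcal I(K;y_1,y_2),
$$

where $\mathcal I$ is mutual information. Information bounds are classical for the posterior predictive mixture [12]. Here one is proved for the single Gaussian with the same covariance, which in regression depends only on the marginal probabilities.

The proof solves a Monge–Ampère equation and then applies the arithmetic–geometric mean inequality. This scheme is borrowed from Demailly [13] and Serre [14]. The lemma is akin to Guth's endpoint multilinear Kakeya inequality [15]. Monge–Ampère methods for such inequalities appear in [16], which also reports a complex Monge–Ampère proof of the sharp joints theorem by X. Hu. The determinantal identities we use are known [17, 18], and determinantal distributions have served as model priors [19].

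## 2. Methodology

### 2.1 Prior distributions and hyperparameters

The model is

$$Y=X\beta+E,\qquad \mu=X\beta, \tag{1}$$

where $Y$ is $n\times q$ and $X$ is any fixed $n\times p$ matrix with nonzero columns $x_1,\dots,x_p$. The hyperparameter $\theta=(v,\Sigma)$ consists of $v\in[0,\infty)^p$ and a positive definite $q\times q$ matrix $\Sigma$. Its prior is arbitrary. Given $\theta$, all rows of $\beta$ and $E$ are independent, with

$$\beta_j\sim N_q(0,v_jI_q),\qquad E_i\sim N_q(0,\Sigma). \tag{2}$$

The BMVS prior, with $\tau_0$ and $\tau_1$ treated as constants, is the case

$$
v_j=\sigma_\beta^2\tau_{Z_j}^2,\quad Z_j\sim\mathrm{Bernoulli}(\phi),\quad\sigma_\beta^2\sim IG(\alpha_1,\alpha_2),\quad\Sigma\sim IW(\nu,\Lambda), \tag{3}
$$

with the $Z_j$, $\sigma_\beta^2$ and $\Sigma$ independent. By the *basic model* we mean $\Sigma=I_q$ and $v_j=\tau^2Z_j$, where $Z\in\{0,1\}^p$ has any distribution.

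### 2.2 Posterior summaries

A bar denotes the posterior mean given $Y$. Put

$$G=\sum_jv_jx_jx_j',\qquad\lambda=\operatorname{tr}(\Sigma)/q .$$

The rule uses only $X$ and the $p+1$ marginal summaries $\bar v_1,\dots,\bar v_p,\bar\lambda$. In the basic model these are $\bar\lambda=1$ and $\bar v_j=\tau^2\pi_j$, where $\pi_j=\mathbb P(Z_j=1\mid Y)$.

### 2.3 Estimation

Using independent randomization, select $R\subseteq\{1,\dots,p\}$ with probability

$$
\mathbb P(R\mid Y)=\frac{\det(X_R'X_R)\prod_{j\in R}(\bar v_j/\bar\lambda)}{\det(I_n+\bar G/\bar\lambda)}. \tag{4}
$$

The empty determinant equals one. This is a determinantal point process, which can be sampled exactly in polynomial time [18]. It favors probable predictors and avoids redundant ones, and it has no tuning parameter. By Lemma 4,

$$
\mathbb E[|R|\mid Y]=\operatorname{tr}\bar G(\bar G+\bar\lambda I)^{-1},\qquad
\mathbb E[P_R\mid Y]=\bar G(\bar G+\bar\lambda I)^{-1}. \tag{5}
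$$

The first formula says how many predictors are kept. The second says that least squares on $R$, averaged over the draw, is ridge regression with penalty $\bar\lambda/\bar v_j$ on predictor $j$.

## 3. Comparisons

Two instances of the basic model can be worked out without simulation. In both, the $Z_j$ are independent Bernoulli$(1/p)$ variables.

* *Setting 1 (no cut of the ranking works).* Let $q\ge2$, $n=2$ and $p$ be even. Half of the columns equal $(1,0)'$ and half equal $(0,1)'$. The columns in a group share one inclusion probability, which is strictly increasing in the norm of the corresponding row of $Y$. The two values therefore differ almost surely. A top segment $R$ of the ranking must have more than $p/2$ members or miss one direction entirely.

  Both rows of $\mu$ have norm at least $\tau$ with probability at least $(1-e^{-1/2})^2e^{-1}>0.05$. Hence, however the cut is chosen,
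  $$\mathbb E|R|+\mathbb E\|(I-P_R)\mu\|^2\ge0.05\min(p/2,\tau^2).$$
  This covers the median probability model and the cut used in [4]. For rule (4), the same sum is $O(q+\log p)$ by Corollary 1.

* *Setting 2 (one response is not enough for (4)).* Let $X=I_p$ and $\tau\ge2p$. For columns of unit length, this range contains the diffusing slabs of [1, 4]. If $q=1$, then $\pi_j\ge p^{-1}(1+\tau^2)^{-1/2}$ for all data. Thus $\bar v_j\ge1$ and $\mathbb E|R|\ge p/2$. If $q=2$, Theorem 1 gives $\mathbb E|R|=O(\log p)$ for every $\tau$.

## 4. Discussion

Dai et al. [4] advocated both joint modeling of the responses and reliance on marginal probabilities. The results here connect the two. With a second response, the marginal probabilities identify a low-dimensional space that nearly contains the active predictors, whatever the collinearity. Further responses reduce the number of extra predictors. In the basic model, the size bound becomes $(1+o(1))s_0$ when $q/\log(ep/s_0)\to\infty$.

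The results have the following limits.

1. They concern Bayes risk under Gaussian slabs. They are not uniform over fixed coefficient matrices.
2. They show what the marginal probabilities contain, and do not make those probabilities easier to compute.
3. A continuous spike contributes to the dimension $s$ defined below, so the bounds are small only if the spike is narrow. When $\Sigma=I$ and $\sigma_\beta$ is fixed, multiplying (1) by $(I+\sigma_\beta^2\tau_0^2XX')^{-1/2}$ gives a basic model with the same inclusion probabilities.
4. Whether another rule attains the same bounds for $q=1$ is left open.

## 5. Appendix

We use the following notation.

* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product, and $\preceq$ is the semidefinite order.
* $H$ is Shannon entropy, $h$ is differential entropy, and $\mathcal I=\mathcal I(\theta;Y)$.
* For positive definite matrices, Stein's loss is $\mathcal L(M,C)=\operatorname{tr}(C^{-1}M-I)-\log\det(C^{-1}M)\ge0$.
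* With $r=\lfloor q/2\rfloor$, define
$$
s=\mathbb E\operatorname{tr}G\{G+\lambda_{\min}(\Sigma)I\}^{-1},\qquad m=s+\sqrt{2s\mathcal I/r}+\mathcal I/r .
$$
  Note that $s\le\mathbb E\#\{j:v_j>0\}$, and that $m\le2s+5\mathcal I/q$ for $q\ge2$.
* The geometric mean $A\#B$ of positive definite matrices is the positive definite solution $M$ of $MA^{-1}M=B$. It is symmetric in $A$ and $B$ and commutes with congruences. It is monotone, jointly homogeneous and superadditive, and $A\#B\preceq(A+B)/2$ [20, Chapter 4].
* We identify $\mathbb R^{2d}$ with $\mathbb C^d$ and write $J$ for multiplication by $i$. For positive definite $\Gamma$, put $\Gamma^\#=\Gamma\#(J\Gamma J')$. This matrix commutes with $J$ and has the same determinant as $\Gamma$. It equals $\Gamma$ if $\Gamma$ commutes with $J$.
* For a smooth real function $\psi$, put $\mathcal H_\psi=\frac14(\nabla^2\psi+J'\nabla^2\psi\,J)$. This is the real form of the complex Hessian, whose determinant is $(\det\mathcal H_\psi)^{1/2}$ when $\mathcal H_\psi\succeq0$. In that case $\psi$ is plurisubharmonic, so it is subharmonic along holomorphic curves.

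### Conditions

**Condition 1.** $q\ge2$.

**Condition 2.** The data follow (1) and (2). Expectations are over $\theta,\beta,E$ and any randomization.

**Condition 3.** $\mathcal I<\infty$, and $\bar\lambda<\infty$ almost surely. This always holds in the basic model.

### Main Lemma and Theorems

**Lemma 1.** *Let $\theta$ be any random element and $U\mid\theta\sim N_{2d}(0,\Gamma_\theta)$, with $\Gamma_\theta$ positive definite and $\mathcal I(\theta;U)<\infty$. Put $M=\Gamma_\theta^\#$. Then $\mathbb E[M\mid U]$ is almost surely finite, and*

$$\mathbb E\,\mathcal L\big(M,\mathbb E[M\mid U]\big)\le2\,\mathcal I(\theta;U).$$

*The constant 2 cannot be reduced.*

**Theorem 1 (Selection from marginal summaries).** *Assume Conditions 1–3. For every design, the $\bar v_j$ are almost surely finite, and the set $R$ in (4) satisfies*

*(i)* $\ \mathbb E|R|\le m$;

*(ii)* $\ \mathbb E\big[\bar\lambda^{-1}\sum_jv_j\|(I-P_R)x_j\|^2\big]\le m$;

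*(iii)* $\ \mathbb E\big[\bar\lambda^{-1}\|(I-P_R)\bar\mu\|^2\big]\le qs$.

Part (ii) takes the place of selection consistency, which is impossible under arbitrary collinearity. In the basic model, it bounds the expected total squared distance of the active columns from the selected span by $m/\tau^2$. In part (iii), $\|(I-P_R)\bar\mu\|^2$ is the posterior expected loss of the best fit within $R$, minus that of model averaging.

**Corollary 1 (Prediction).** *Consider the basic model with $q\ge2$ and $s_0=\mathbb E\sum_jZ_j>0$. Put $H_0=s_0\log(ep/s_0)$. Then $m\le2s_0+5H_0/q$, and the following hold with an absolute constant $C$.*

*(a)* $\ \mathbb E\|P_R\bar\mu-\mu\|^2\le\mathbb E\|\bar\mu-\mu\|^2+qs_0\le C(qs_0+H_0)$.

*(b)* $\ \mathbb E\|P_RY-\mu\|^2\le C(qs_0+H_0)^2/(qs_0)$.

*(c) Let $Y^\pm=Y\pm\Xi$, where $\Xi$ is an independent standard Gaussian matrix. Draw $R$ from the posterior given $Y^+$, whose error covariance is $2I$. Then $\mathbb E\|P_RY^--\mu\|^2\le C(qs_0+H_0)$.*

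The order $qs_0+H_0$ is the minimax rate for row-sparse regression with a well-conditioned design [21]. The splitting device in (c) is standard [22].

**Corollary 2 (The BMVS prior).** *Under (3), suppose that $\nu>q-1$ and $\nu+n>q+1$, and put $s_0=p\phi$. Then Condition 3 holds and, for every design,*

$$\mathcal I\le s_0\log(ep/s_0)+\log(pq)+\tfrac12q(q+1)\log n+C(q,\nu,\alpha_1).$$

*In particular, if $\tau_0=0$, $s_0\ge1$ and $q\ge2,\nu,\alpha_1$ are fixed, Theorem 1 holds with $s\le s_0$ and $m=O(s_0\log(ep)+\log n)$.*

**Theorem 2 (Lower bounds).** *Let $b\ge1$. Consider the basic model with $p=bk$ predictors in $b$ groups of size $k$. One predictor in each group is active, chosen uniformly and independently, so that $\mathcal I\le H(Z)=b\log k$. Let $R$ be any selection rule, which may use all the data and hence the whole posterior.*

*(a) For every $q\ge2$ and every $k\ge2$ that is a power of two, there are $X$ and $\tau$ for which the left sides of (i) and (ii) always sum to at least $\max\{s,H(Z)/(8q)\}\ge m/42$.*

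*(b) Let $q=2$ and $\kappa\ge1$. For all $k\ge k_0(\kappa)$ there are $X$ and $\tau$ for which $\mathbb E\|(I-P_R)\bar\mu\|^2\le\kappa b$ implies $\mathbb E|R|\ge cH(Z)/\kappa$, where $c>0$ is absolute.*

In the setting of (b), rule (4) has expected error at most $2b$ and expected size $O(H(Z))$. Thus the joint posterior improves the worst-case size by at most a constant factor.

### Proof of Lemma 1

We first show that one bound holds for all Gaussian laws simultaneously.

**Lemma 2.** *Let $\psi$ be smooth and plurisubharmonic on $\mathbb C^d$, with bounded first and second derivatives and $\psi(z)\le\log(1+|z|^2)+O(1)$. If $U\sim N_{2d}(0,\Gamma)$ with $\Gamma$ positive definite, then $\mathbb E\operatorname{tr}\{\Gamma^\#\mathcal H_\psi(U)\}\le1$.*

*Proof.* Put $M=\Gamma^\#$ and $\Gamma_0=M^{-1/2}\Gamma M^{-1/2}$. Since $M$ commutes with $J$ and $J\Gamma J'=M\Gamma^{-1}M$, we have $J\Gamma_0J'=\Gamma_0^{-1}$. Define

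$$A=\tfrac12M^{1/2}(\Gamma_0^{1/2}+\Gamma_0^{-1/2}),\qquad B=\tfrac12M^{1/2}(\Gamma_0^{1/2}-\Gamma_0^{-1/2}).$$

Then

$$AJ=JA,\qquad BJ=-JB,\qquad(A+B)(A+B)'=\Gamma,\qquad AA'-BB'=M .$$

Let $\xi\sim N_{2d}(0,I)$. The function $w\mapsto\mathbb E\psi(wA\xi+w^{-1}B\xi)$ is subharmonic on $\mathbb C\setminus\{0\}$. For $w=e^{t+i\alpha}$, the argument of $\psi$ equals $(e^tA+e^{-t}B)e^{\alpha J}\xi$. Since $e^{\alpha J}$ is orthogonal, the function is radial.

A radial subharmonic function is convex in $\log|w|$. Hence

$$F(t)=\mathbb E\psi\{(e^tA+e^{-t}B)\xi\}$$

is convex. Also $F(t)\le2t+O(1)$ as $t\to\infty$, so $F'(0)\le2$. Gaussian integration by parts gives

$$
F'(0)=\mathbb E\operatorname{tr}\{(A-B)'\nabla^2\psi(U)(A+B)\}
=\mathbb E\operatorname{tr}\{M\nabla^2\psi(U)\}
=2\,\mathbb E\operatorname{tr}\{M\mathcal H_\psi(U)\}.
$$

The last equality uses $JMJ'=M$. ∎

We use Yau's theorem for the Fubini–Study metric on the projective space $\mathbb{CP}^d\supset\mathbb C^d$. Let $f_0(z)=d!\,\pi^{-d}(1+|z|^2)^{-d-1}$, which is a probability density on $\mathbb C^d$.

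> **Yau's theorem [23].** Let $g$ be a probability density on $\mathbb C^d$ such that $g/f_0$ extends to a smooth positive function on $\mathbb{CP}^d$. There is a smooth real function $\varphi$ on $\mathbb{CP}^d$ such that $\psi=\log(1+|z|^2)+\varphi$ satisfies $\mathcal H_\psi\succ0$ and $(\det\mathcal H_\psi)^{1/2}=\pi^dg/d!$ on $\mathbb C^d$.

Such a $\psi$ meets the hypotheses of Lemma 2. Indeed, constant vector fields on $\mathbb C^d$ extend smoothly to the compact space $\mathbb{CP}^d$, so $\varphi$ and its derivatives are bounded.

In the rest of this proof, write $\hat M=\mathbb E[M\mid U]$.

*Step 1: bounded covariances.* Suppose that $k^{-1}I\preceq\Gamma_\theta\preceq kI$ for a constant $k$. The marginal density $f$ of $U$ and all its derivatives then decay faster than any power. Thus $f/f_0$ extends smoothly, by zero, to the hyperplane at infinity. Yau's theorem with $g=(f+f_0)/2$ gives a function $\psi$ with

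$$(\det\mathcal H_\psi)^{1/2}\ge\frac{\pi^d}{2\,d!}\,f . \tag{6}$$

Apply Lemma 2 given $\theta$, and then condition on $U$. This gives $\mathbb E\operatorname{tr}\{\hat M\mathcal H_\psi(U)\}\le1$. The eigenvalues of $2d\,\hat M\mathcal H_\psi$ are positive and $\log x\le x-1$, so

$$\mathbb E\log\det\{2d\,\hat M\mathcal H_\psi(U)\}\le0 .$$

Together with (6), this yields

$$\tfrac12\mathbb E\log\det\hat M\le h(U)-d\log(2\pi d)+\log(2\,d!).$$

Since $\det M=\det\Gamma_\theta$,

$$h(U)=\mathcal I(\theta;U)+d\log(2\pi e)+\tfrac12\mathbb E\log\det M .$$

Finally, $\mathbb E\operatorname{tr}(\hat M^{-1}M-I)=0$ and $d!\le e\sqrt d\,(d/e)^d$. Therefore

$$\mathbb E\mathcal L(M,\hat M)\le2\,\mathcal I(\theta;U)+2\log(2e\sqrt d). \tag{7}$$

*Step 2: removing the remainder.* Apply (7) to $N$ independent copies of $(\theta,U)$, viewed in $\mathbb C^{Nd}$. The matrices $M$ and $\hat M$ become block diagonal, so both the expected loss and the information are multiplied by $N$. The remainder is $2\log(2e\sqrt{Nd})$. Divide by $N$ and let $N\to\infty$.

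*Step 3: general covariances.* Let $C_k$ be the event $\{k^{-1}I\preceq\Gamma_\theta\preceq kI\}$, and put

$$\hat M_k=\mathbb E[M1_{C_k}\mid U]/\mathbb P(C_k\mid U).$$

Step 2 under $\mathbb P(\cdot\mid C_k)$, followed by the chain rule for information, gives

$$\mathbb E[1_{C_k}\mathcal L(M,\hat M_k)]\le2\,\mathbb P(C_k)\,\mathcal I(\theta;U\mid C_k)\le2\,\mathcal I(\theta;U).$$

The numerator of $\hat M_k$ increases in the semidefinite order, and its denominator tends to one. Where $\operatorname{tr}\hat M_k\to\infty$ we have $\mathcal L(M,\hat M_k)\to\infty$, and elsewhere $\hat M_k\to\hat M$. Fatou's lemma proves both the finiteness and the inequality.

*Step 4: sharpness.* Let $d=1$ and $\Gamma_\theta=\theta I_2$, with $\theta$ nondegenerate and bounded away from zero and infinity. Given $\theta$, the sufficient statistic $T=|U|^2/2$ is exponential with mean $\theta$. If $S_T$ and $f_T$ are its marginal survival function and density, then $\mathbb E[\theta\mid T]=S_T(T)/f_T(T)$. Since $S_T(T)$ is uniform,

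$$\tfrac12\mathbb E\mathcal L(M,\hat M)=h(T)-1-\mathbb E\log\theta=\mathcal I(\theta;U).\qquad∎$$

### Proofs of the Theorems

#### Prefacing lemmas

**Lemma 3.** *Under Conditions 1–3, $\bar G$ is almost surely finite and $\mathbb E\operatorname{tr}\bar G(\bar G+\bar\lambda I)^{-1}\le m$.*

*Proof.* Keep $2r$ of the responses, and let $\Sigma_0$ be the corresponding submatrix of $\Sigma$. Their vectorization $U$ has conditional covariance

$$\Gamma_\theta=\Sigma_0\otimes I_n+I_{2r}\otimes G .$$

Treat the responses in pairs as real and imaginary parts, so that $J$ acts on the first factor only. Write $G=\sum_{i=1}^ng_iu_iu_i'$ in an orthonormal eigenbasis. Then

$$M=\Gamma_\theta^\#=\sum_i(\Sigma_0+g_iI)^\#\otimes u_iu_i' .$$

Superadditivity and monotonicity of the geometric mean give, for $g\ge0$,

$$\Sigma_0^\#+gI\preceq(\Sigma_0+gI)^\#\preceq\{1+g/\lambda_{\min}(\Sigma)\}\Sigma_0^\# .$$

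Put $N=\Sigma_0^\#\otimes I_n$ and $D=I-M^{-1/2}NM^{-1/2}$. It follows that

$$M\succeq N+I\otimes G,\qquad0\preceq D\preceq I,\qquad\mathbb E\operatorname{tr}D\le2rs. \tag{8}$$

By Lemma 1, $\hat M=\mathbb E[M\mid U]$ is finite. Hence $\bar M$, $\bar N$ and $\bar G$ are finite. Moreover,

$$\mathbb E[\mathcal L(M,\hat M)\mid Y]=\mathbb E[\mathcal L(M,\bar M)\mid Y]+\mathcal L(\bar M,\hat M).$$

Since $\mathcal I(\theta;U)\le\mathcal I$, Lemma 1 gives $\mathbb E\mathcal L(M,\bar M)\le2\mathcal I$.

Let $W=M^{1/2}\bar M^{-1}M^{1/2}$ and $0<t<1$. Applying $\log x\le x-1$ to the eigenvalues of $W(I-tD)$ gives

$$
t\operatorname{tr}(WD)\le\mathcal L(M,\bar M)-\log\det(I-tD)\le\mathcal L(M,\bar M)+\operatorname{tr}(D)\log\frac1{1-t}.
$$

Now $\operatorname{tr}(WD)=\operatorname{tr}\bar M^{-1}(M-N)$, and $-\log(1-t)\le t+t^2/\{2(1-t)\}$. Taking expectations,

$$
\frac1{2r}\mathbb E\operatorname{tr}(I-\bar M^{-1}\bar N)\le\inf_{0<t<1}\Big\{s+\frac{\mathcal I}r+\frac{\mathcal I}r\,\frac{1-t}t+\frac s2\,\frac t{1-t}\Big\}=m. \tag{9}
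$$

The function $\Phi(a)=\operatorname{tr}\bar G(\bar G+aI)^{-1}$ is convex and nonincreasing on $(0,\infty)$. Let $a_1,\dots,a_{2r}$ be the eigenvalues of $\mathbb E[\Sigma_0^\#\mid Y]$. Their sum is at most $\operatorname{tr}\bar\Sigma_0$, because the geometric mean is dominated by the arithmetic mean. By (8),

$$
\operatorname{tr}(I-\bar M^{-1}\bar N)\ge\operatorname{tr}\{I-(\bar N+I\otimes\bar G)^{-1}\bar N\}=\sum_{l=1}^{2r}\Phi(a_l)\ge2r\,\Phi\Big(\frac{\operatorname{tr}\bar\Sigma_0}{2r}\Big).
$$

With (9), this proves the lemma for even $q$. For odd $q$, average over the $q$ choices of the omitted response. The average of $\operatorname{tr}\bar\Sigma_0/(2r)$ is $\bar\lambda$, so convexity of $\Phi$ completes the proof. ∎

The next two lemmas are known; see [17, 18] and [24], respectively. We include their short proofs.

**Lemma 4.** *Formula (4) defines a probability distribution, and (5) holds.*

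*Proof.* Let $V=X\operatorname{diag}(\bar v_j/\bar\lambda)^{1/2}$. Expansion in principal minors gives

$$\sum_Rz^{|R|}\det(V_R'V_R)=\det(I+zVV').$$

Setting $z=1$ gives the normalization, and differentiating at $z=1$ gives the expected size. Append a column $y$ to $V$ and collect the minors that contain it. This gives

$$\sum_R\det(V_R'V_R)\|(I-P_R)y\|^2=\det(I+VV'+yy')-\det(I+VV').$$

The right side equals $\det(I+VV')\,y'(I+VV')^{-1}y$. As $y$ is arbitrary, $\mathbb E[I-P_R\mid Y]=(I+VV')^{-1}$. ∎

**Lemma 5.** *Suppose that $\mathbb Ee^{a'\xi}\le e^{\|a\|^2/2}$ for all $a$. If $P$ is a random orthogonal projection with finitely many values, then $\mathbb E\|P\xi\|^2\le2\,\mathbb E\operatorname{rank}P+4\,\mathcal I(P;\xi)$.*

*Proof.* Let $P$ be fixed with rank $k$, and let $\eta$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{\|P\xi\|^2/4}=\mathbb Ee^{\eta'P\xi/\sqrt2}\le\mathbb Ee^{\|P\eta\|^2/4}=2^{k/2}. \tag{10}$$

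So $\exp\{\|P\xi\|^2/4-\operatorname{rank}(P)/2\}$ has mean at most one under the product of the marginal laws. The variational inequality for relative entropy gives the claim. ∎

#### Proof of Theorem 1

The $\bar v_j$ are finite because $\bar G$ is finite and the columns are nonzero. Part (i) follows from Lemmas 3 and 4.

Given $Y$, the set $R$ is independent of $\theta$. By (5), the conditional expectation of the quantity in (ii) is $\operatorname{tr}\bar G(\bar G+\bar\lambda I)^{-1}$. Lemma 3 then gives (ii).

For (iii), put $K=\lambda I+G$. Given $\theta$, the $q$ columns of $\mu$ have covariance $G$, and $\lambda\ge\lambda_{\min}(\Sigma)$. Hence $\mathbb E\operatorname{tr}(\mu'K^{-1}\mu)\le qs$. Since $\bar K$ is finite, the Cauchy–Schwarz inequality shows that $\bar\mu$ exists. With $T=\bar K^{-1}\bar\mu$, completing the square gives

$$\operatorname{tr}(\mu'K^{-1}\mu)\ge2\operatorname{tr}(T'\mu)-\operatorname{tr}(T'KT).$$

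The conditional expectation of the right side given $Y$ is $\operatorname{tr}(\bar\mu'\bar K^{-1}\bar\mu)$. By (5), this equals $\bar\lambda^{-1}\mathbb E[\|(I-P_R)\bar\mu\|^2\mid Y]$, which proves (iii). ∎

#### Proof of Corollary 1

For any random subset $S$ of the predictors, comparison with the law proportional to $(s_0/p)^{|S|}$ gives

$$H(S)\le\mathbb E|S|\log(p/s_0)+s_0. \tag{11}$$

Thus $\mathcal I\le H(Z)\le H_0$, and the bound on $m$ follows.

Let $\mathcal R=\mathbb E\|\bar\mu-\mu\|^2$, and let $(\tilde Z,\tilde\mu)$ be a posterior draw. Let $P$ project onto the columns active in $Z$ or $\tilde Z$. We have $\mathbb E\|\tilde\mu-\mu\|^2=2\mathcal R$ and $\mathbb E\|Y-\tilde\mu\|^2=\mathbb E\|Y-\mu\|^2$. Consequently

$$\mathcal R=\mathbb E\langle\tilde\mu-\mu,PE\rangle\le(2\mathcal R)^{1/2}(\mathbb E\|PE\|^2)^{1/2}.$$

Lemma 5, applied to the vectorized errors, now gives $\mathcal R\le8qs_0+16H_0$.

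Given $(Y,R)$, the difference $\mu-\bar\mu$ has mean zero. Theorem 1(iii) therefore gives (a), and also

$$\mathbb E\|(I-P_R)\mu\|^2\le qs_0+\mathcal R. \tag{12}$$

For (b), use $\|P_RY-\mu\|^2=\|(I-P_R)\mu\|^2+\|P_RE\|^2$. By Lemma 5 and (11), the last term has mean at most $2qm+4m\log(p/s_0)+4s_0$.

For (c), apply (12) and Theorem 1(i) to $Y^+/\sqrt2$. The error $E-\Xi$ is independent of $(\mu,Y^+,R)$. Its contribution is therefore $2q\,\mathbb E|R|\le4qs_0+10H_0$. ∎

#### Proof of Corollary 2

The likelihood of $\theta$ is at most a constant times $\det(\Sigma)^{-n/2}$. The $IW(\nu+n,\Lambda)$ distribution has a finite mean, so $\bar\lambda<\infty$.

Let $\iota(\nu)$ be the information between $\Sigma\sim IW(\nu,\Lambda)$ and one $N_q(0,\Sigma)$ observation. It does not depend on $\Lambda$. It is finite, since the observation has a multivariate $t$ law and $\log\det\Sigma$ is integrable. For $\nu>q+1$, the Gaussian maximum entropy property and Jensen's inequality give

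$$
\iota(\nu)\le\tfrac12\log\det(\mathbb E\Sigma\;\mathbb E\Sigma^{-1})=\frac q2\log\frac\nu{\nu-q-1}\le\frac{q(q+1)}{2(\nu-q-1)}.
$$

By conjugacy and the chain rule,

$$\mathcal I(\Sigma;E)=\sum_{i=0}^{n-1}\iota(\nu+i)\le\tfrac12q(q+1)\log n+C(q,\nu).$$

The matrix $\beta$ is a function of $Z$ and of $pq$ conditionally independent $N(0,\sigma_\beta^2)$ variables. The same bound in dimension one shows that these variables carry information at most $\log(pq)+C(\alpha_1)$ about $\sigma_\beta^2$. Adding the two bounds to $H(Z)$ and using data processing proves the claim. ∎

#### Proof of Theorem 2

In both parts, $X$ is block diagonal with $b$ identical blocks. Sizes and errors add over the blocks. For any one block, the data from the others act as independent randomization. We therefore study a single block, with active index $j^*$.

*Part (a).* Let $k=2^n$, let the columns be all vectors in $\{-1,1\}^n$, and put $\tau^2=1/(4q)$. Comparison with the standard Gaussian law gives $\mathcal I(j^*;Y)\le\mathbb E\|\mu\|^2/2=n/8$. Lemma 5 with $\xi=x_{j^*}$ gives $\mathbb E\|P_Rx_{j^*}\|^2\le2\,\mathbb E|R|+n/2$. Hence

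$$\mathbb E|R|+\tau^2\,\mathbb E\|(I-P_R)x_{j^*}\|^2\ge\frac n{8q}\ge\frac{\log k}{8q}.$$

Also, $G(I+G)^{-1}$ is dominated by both $I$ and $G$. Thus $|R|+\operatorname{tr}\{(I-P_R)G\}\ge\operatorname{tr}G(I+G)^{-1}$, which gives the lower bound $s$. The comparison with $m$ follows from $m\le2s+5H(Z)/q$.

*Part (b).* Put

$$\epsilon=\frac1{3600\kappa},\qquad\ell=\log k,\qquad n=\lceil\epsilon\ell^2\rceil,\qquad\tau^2=\ell,\qquad\rho=\frac\ell{1+\ell}.$$

Draw the columns independently and uniformly from the unit sphere of $\mathbb R^n$, and let $k\to\infty$. With $T_j=\|Y'x_j\|^2$, we have

$$\pi_j\propto e^{\rho T_j/2},\qquad\bar\mu=\rho\sum_j\pi_jx_jx_j'Y,\qquad T_{j^*}\sim(1+\ell)\chi_2^2 .$$

Both eigenvalues of $Y'Y$ equal $n+O_P(\ell)$. Let $Q$ project onto the column space of $Y$. Let $\mathcal A=\{T_{j^*}\le2\ell\}$, whose probability tends to $1-e^{-1}$.

*Step 1: on $\mathcal A$, the average $\bar\mu$ nearly lies in the column space of $Y$.* Given $(Y,j^*)$, the inactive columns are independent and uniform, and

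$$\mathbb P(\|Qx_j\|^2>z\mid Y,j^*)=(1-z)^{(n-2)/2}.$$

Put $L_j=e^{T_j/2}$. If the eigenvalues of $Y'Y$ lie within $n\pm C_1\ell$, it follows that

$$\mathbb P(L_j>z\mid Y,j^*)\asymp1/z,\qquad1\le z\le k^2,\quad j\ne j^*,$$

with constants depending only on $C_1$ and $\epsilon$. Therefore $\max_{j\ne j^*}L_j=O_P(k)$. Truncation at a large multiple of $k$ then gives $\sum_{j\ne j^*}L_j^2=O_P(k^2)$. Moreover, $\sum_{j\ne j^*}\min(L_j,k)$ has conditional mean of order $k\ell$ and conditional variance $O(k^2)$.

On $\mathcal A$ we also have $L_{j^*}\le k$. Outside an event of vanishing probability, all $T_j$ are then at most $4\ell$, so $e^{-2}L_j\le e^{\rho T_j/2}\le L_j$. Hence $\sum_j\pi_j^2T_j=O_P(1/\ell)$ on $\mathcal A$.

The likelihood depends on each column only through $Y'x_j$. Given $Y$, $j^*$ and all the $Qx_j$, the vectors $(I-Q)x_j$ are therefore independent and symmetric. The conditional mean of $\|(I-Q)\bar\mu\|^2$ is thus at most $\sum_j\pi_j^2T_j$. So $\|(I-Q)\bar\mu\|=o_P(1)$ on $\mathcal A$.

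*Step 2: the average is not small.* We have $\langle Q\bar\mu,Y\rangle=\rho\,\mathbb E[T_{j^*}\mid X,Y]$. The conditional Markov inequality gives

$$\mathbb P\{\mathbb E[T_{j^*}\mid X,Y]\le\ell/8\}\le2\,\mathbb P(T_{j^*}\le\ell/4)\le1/4 .$$

Since $\|Y\|^2=(2+o_P(1))\epsilon\ell^2$, outside this event we have $\|Q\bar\mu\|^2\ge(1-o_P(1))/(128\epsilon)$.

*Step 3: small models miss that column space.* Let $a=\lfloor\epsilon\ell/40\rfloor$. By (10) and a union bound over the sets of size $a$,

$$\mathbb P\Big(\max_{|R|\le a}\|P_RE\|^2>8a\ell\Big)\le k^a2^ae^{-2a\ell}\to0 .$$

Now $8a\ell\le n/5$ and $\|\mu\|^2=o_P(n)$. So, with probability tending to one, $\|P_Ry\|\le\|y\|/2$ for all $|R|\le a$ and all $y$ in the column space of $Y$. In that case

$$\|(I-P_R)\bar\mu\|\ge\tfrac12\|Q\bar\mu\|-\|(I-Q)\bar\mu\| .$$

*Step 4: conclusion.* Since $1-e^{-1}-1/4>1/3$, for large $k$ the event

$$\min_{|R|\le a}\|(I-P_R)\bar\mu\|^2\ge\frac1{600\epsilon}$$

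has probability at least $1/3$. Fix a design for which its conditional probability is at least $1/3$. Summing over the $b$ blocks, every rule satisfies

$$\frac b3\le\frac{40}{\epsilon\ell}\,\mathbb E|R|+600\epsilon\,\mathbb E\|(I-P_R)\bar\mu\|^2 .$$

If the expected error is at most $\kappa b$, the last term is at most $b/6$. Then $\mathbb E|R|\ge\epsilon b\ell/240$, as required. ∎
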